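\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A determinant formula for the decentralized gradient descent]
{A determinant formula for the best rate of the decentralized gradient descent with non-monotone stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65K10, 90C26}
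\keywords{Distributed optimization, Periodic stepsize, Growth rate, Saddle point}

\begin{abstract}
We study the decentralized gradient descent (DGD)
\begin{equation*}
x_k(t+1)=\sum_{j=1}^m w_{kj}x_j(t)-\alpha(t)\nabla f_k(x_k(t))
\end{equation*}
for quadratic, possibly non-convex costs on $\R^n$ and small stepsizes $0<\alpha(t)\le\delta$ which need not be monotone. Let $H$ be the Hessian of the aggregate cost. For a positive semidefinite mixing matrix, we prove that the exponential growth rate per unit of accumulated stepsize is at least $(n\delta)^{-1}\log\det(I-\delta H)$. This value is the exact infimum over all stepsizes and all local Hessians with mean $H$ within distance $\sigma$ of $H$. Exactness holds on every network other than a uniformly weighted complete graph, if the eigenvalues of $H$ are simple and their gaps are at most a network constant times $\delta\sigma^2$. Thus the best rate depends on a mean of the eigenvalues rather than on the smallest one. It follows that DGD can stay bounded while every stepsize exceeds the sharp threshold for monotone stepsizes by an arbitrary factor. We also show that the largest negative curvature compatible with bounded iterates has order $\min\{L,n\delta\sigma^2\}$, where $L$ is the smoothness constant.
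\end{abstract}

\maketitle

\section{Introduction}

Suppose that $m$ agents wish to solve
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac1m\sum_{k=1}^m f_k(x),
\end{equation}
and that agent $k$ has access to $f_k$ alone. The decentralized gradient descent of Nedi\'c--Ozdaglar \cite{NO} updates the state of agent $k$ by
\begin{equation}\label{dgd}
x_k(t+1)=\sum_{j=1}^m w_{kj}x_j(t)-\alpha(t)\nabla f_k(x_k(t)).
\end{equation}
The following assumption is in force throughout.

\begin{ass}\label{ass-W}
The matrix $W=\{w_{kj}\}$ is symmetric and doubly stochastic, its diagonal is positive, and its graph is connected.
\end{ass}

We denote the eigenvalues of $W$ by $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$, and set $\beta=\max\{|\lambda_2|,|\lambda_m|\}$, $\gamma=1-\beta$ and $\bW=W\otimes I_n$. One step of \eqref{dgd} is a unit gradient step for $G_{\alpha(t)}$, where
\begin{equation*}
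G_\alpha(\bx)=\alpha\sum_{k=1}^m f_k(x_k)+\frac12\bx^T(I-\bW)\bx .
\end{equation*}

Yuan--Ling--Yin \cite{YLY} used this function to analyze constant stepsizes $\alpha\le(1+\lambda_m)/L$ for convex $L$-smooth costs. A contraction analysis for strongly convex costs was given later in \cite{LM}. Choi--Kim \cite{CK} allowed non-convex local costs with a strongly convex aggregate, for a smaller range of stepsizes. Choi \cite{C} then tied boundedness to the number
\begin{equation*}
\alpha_0=\sup\{\alpha>0 : G_\alpha\text{ is strongly convex}\}.
\end{equation*}
(We have dropped a factor $1/m$ from the definition of $G_\alpha$ in \cite{C}, so that it matches \eqref{dgd}.)

\begin{thm}[\cite{C}]\label{thm-choi}
Let each $f_k$ be $L$-smooth. If $\alpha(t)$ is non-increasing, $\alpha(0)<\alpha_0$ and $\alpha(0)\le(1+\lambda_m)/L$, then every trajectory of \eqref{dgd} is bounded.
\end{thm}

The experiments in \cite{C} show divergence for constant stepsizes slightly above $\alpha_0$. They use quadratic costs, and from now on we also take
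\begin{equation*}
f_k(x)=\frac12x^TA_kx+b_k^Tx,\qquad A_k=A_k^T,\qquad H=\nabla^2f=\frac1m\sum_{k=1}^mA_k .
\end{equation*}
Proposition \ref{prop-mono} below confirms that $\alpha_0$ is sharp for all monotone stepsizes. One might expect monotonicity to play no role in this. Each step with $\alpha(t)>\alpha_0$ is a gradient step on a quadratic function which is unbounded below. Moreover, for a single agent, no sequence of positive stepsizes can contract a direction of negative curvature. This leads to two questions.

\medskip
\noindent\textbf{Question 1:} \emph{Can all trajectories be bounded when the stepsizes are small, not monotone, and always much larger than $\alpha_0$?}

\medskip
\noindent\textbf{Question 2:} \emph{If so, which property of the aggregate cost limits what such stepsizes can achieve?}

\medskip
We work with the following meaning of small.

\begin{ass}\label{ass-step}
We have $\|A_k\|\le L$ for all $k$, and
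\begin{equation*}
0<\alpha(t)\le\delta\le\frac{\gamma}{10L},\qquad \sum_{t\ge0}\alpha(t)=\infty .
\end{equation*}
\end{ass}

\begin{defn}
Let $\bA=\diag(A_1,\dots,A_m)$, $M(\alpha)=\bW-\alpha\bA$ and $\Phi_T=M(\alpha(T-1))\cdots M(\alpha(0))$. The \emph{growth rate} of \eqref{dgd} is
\begin{equation*}
\chi=\limsup_{T\to\infty}\frac{\log\|\Phi_T\|}{\sum_{t<T}\alpha(t)} .
\end{equation*}
\end{defn}

The matrices $\Phi_T$ propagate the difference of two trajectories. If they are unbounded, in particular if $\chi>0$, then almost every trajectory is unbounded. For a stepsize of period $p$ we have $\chi=\log\rho(\Phi_p)/\sum_{t<p}\alpha(t)$, where $\rho$ is the spectral radius. In this case $\chi<0$ implies that every trajectory converges exponentially to one periodic orbit, which is the origin if all $b_k$ vanish.

Our first result says that the network cannot contract volume faster than the gradient descent on $f$ does. Let $U=m^{-1/2}\one\otimes I_n$. Then $U^T\Phi_TU$ is the derivative of the average state at time $T$ with respect to a common initial state.

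\begin{thm}\label{thm-vol}
Suppose that $W\succeq0$ and Assumption \ref{ass-step} holds. Then for every $T$,
\begin{equation}\label{eq-vol}
\det(U^T\Phi_TU)\ge\prod_{t<T}\det(I-\alpha(t)H).
\end{equation}
Consequently,
\begin{equation*}
\chi\ge\chi_\delta(H):=\frac1{n\delta}\log\det(I-\delta H).
\end{equation*}
\end{thm}

The main result is that volume is the only obstruction when the spectrum of $H$ has no large gap. We call a symmetric matrix \emph{$g$-spaced} if its ordered eigenvalues satisfy $0<h_{i+1}-h_i\le g$ for $1\le i<n$. Set
\begin{equation*}
\kappa=\frac{\lambda_2-\lambda_m}{36m}.
\end{equation*}
This constant is positive unless $W$ is a linear combination of $I$ and $\one\one^T$.

\begin{thm}\label{thm-main}
Let $\kappa>0$, $n\ge2$, $\sigma>0$ and $0<\delta\le\gamma/(10L)$. Let $H$ be $\kappa\delta\sigma^2$-spaced with $\|H\|+\sigma\le L$. For every $c>\chi_\delta(H)$ there are symmetric matrices $A_k$ with
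\begin{equation}\label{eq-class}
\frac1m\sum_{k=1}^mA_k=H,\qquad \|A_k-H\|\le\sigma,
\end{equation}
and a periodic stepsize taking two values in $(0,\delta]$, such that $\chi<c$.

If also $W\succeq0$, then the infimum over \eqref{eq-class} and over all stepsizes in Assumption \ref{ass-step} is
\begin{equation}\label{eq-formula}
\inf\chi=\frac1{n\delta}\log\det(I-\delta H),
\end{equation}
and $\chi<0$ is achievable if and only if $\det(I-\delta H)<1$.
\end{thm}

For the gradient descent on $f$, the best rate with stepsizes in $(0,\delta]$ is $\delta^{-1}\log(1-\delta h_1)$, which is about $-h_1$. The value \eqref{eq-formula} is about $-\tr H/n$. It is negative whenever $\tr H\ge0$ and $H\ne0$, even if $f$ is not convex. This answers Question 2 for the matrices $H$ in the theorem, and it also settles Question 1.

\begin{cor}\label{cor-alpha}
Let $\kappa>0$, $0<\delta\le\gamma/(10L)$ and $R>1$. There are $L$-smooth quadratic costs on $\R^2$ with a strongly convex aggregate, and a periodic stepsize satisfying
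\begin{equation*}
0<R\alpha_0\le\alpha(t)\le\delta\qquad\text{for all }t,
\end{equation*}
such that every trajectory of \eqref{dgd} is bounded.
\end{cor}

Next we determine how far from convex the aggregate cost can be. Let $\tau$ be the supremum of $-\lambda_{\min}(H)$ over all costs on $\R^n$ and all stepsizes which satisfy Assumption \ref{ass-step} and \eqref{eq-class}, and for which every trajectory is bounded.

\begin{thm}\label{thm-depth}
If $\kappa>0$, $n\ge2$ and $0<\sigma\le L/2$, then
\begin{equation*}
\frac12\min\big\{L,\ \kappa(n-1)\delta\sigma^2\big\}\le\tau\le\min\Big\{L,\ \frac{6n\delta\sigma^2}{\gamma}\Big\}.
\end{equation*}
\end{thm}

On a fixed network, therefore, the bound on the stepsize which guarantees escape from a saddle of given curvature decays like $1/n$. No dimension-free bound exists.

The smaller of the two stepsizes in Theorem \ref{thm-main} is very small. Our last result shows that any three prescribed values suffice, on every network with at least three agents, if the aggregate Hessian is prescribed only up to $\sigma$.

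\begin{thm}\label{thm-three}
Let $m\ge3$ and $\sigma>0$, and let $\alpha_1,\alpha_2,\alpha_3\in(0,\gamma/(10L)]$ be distinct. There is $g>0$, depending only on $W$, $\sigma$ and the $\alpha_j$, with the following property. Let $n\ge2$, and let $H_0$ be a $g$-spaced $n\times n$ matrix with $\|H_0\|+\sigma\le L$. For each sufficiently large $N$ there are symmetric $A_k$ with $\|A_k-H_0\|\le\sigma$ such that the periodic stepsize holding $\alpha_1,\alpha_2,\alpha_3$ for $N$ iterations each gives
\begin{equation*}
\chi<\frac{\sum_{j=1}^3\log\det(I-\alpha_jH_0)}{n(\alpha_1+\alpha_2+\alpha_3)}\le-\frac{\tr H_0}{n}.
\end{equation*}
\end{thm}

For example, take $\alpha_1>\alpha_2>\alpha_3$ within one percent of each other, and $\sigma=L/100$. Let $n$ be large, and let the eigenvalues of $H_0$ be equally spaced from $-L/2$ to $L/2$. Then all agents see curvature at most $-0.49L$ in one common direction. With $b_k=0$, every trajectory nevertheless converges exponentially to the saddle at the origin. Table \ref{tab} places these results beside the earlier ones.

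\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
 & Stepsize & Condition & Conclusion\\ \hline
\cite{C} & non-increasing & $\alpha(0)<\alpha_0$ & bounded\\ \hline
Proposition \ref{prop-mono} & monotone & $\inf_t\alpha(t)>\alpha_0$ & unbounded a.e.\\ \hline
Theorem \ref{thm-vol} & any & $\det(I-\delta H)>1$ & unbounded a.e.\\ \hline
Theorem \ref{thm-main} & suitable, periodic & $\det(I-\delta H)<1$ & bounded for suitable $A_k$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Boundedness of \eqref{dgd} for small stepsizes, under the hypotheses of the respective statements.}\label{tab}
\end{table}

These results contrast with the theorems on saddle avoidance. Such theorems are known for DGD with a constant stepsize \cite{DSK}, for a stochastic version with polynomially decaying weights \cite{SMPK}, and for the centralized method with a wide class of varying stepsizes \cite{MB}.

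The closest ideas come from control and matrix theory. Trace criteria are classical when a linear system may be perturbed by vibrations or by skew-symmetric terms \cite{M,CDI}. Bochi--Morris \cite{BM} related the smallest growth rate of matrix products, after a perturbation of the matrix set, to determinants when no dominated splitting exists. Products of positive definite matrices can rotate vectors and have negative eigenvalues \cite{B,HJ,AG}, and this is the mechanism that we use. In our problem the only control is one small positive scalar, all the matrices are symmetric, and the heterogeneity $\sigma$ has to be small independently of $n$.

Section \ref{sec-2} contains the lower bounds. Section \ref{sec-3} proves a lemma on products of three symmetric matrices, which we apply to \eqref{dgd} in Section \ref{sec-4}. The consequences for boundedness are collected in Section \ref{sec-5}.

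\section{Lower bounds on the growth}\label{sec-2}

In this section we write $\alpha_t=\alpha(t)$. Let $K_\alpha=\nabla^2G_\alpha=I-M(\alpha)$. If $H\succ0$, then $\alpha_0>0$, and $K_\alpha\succ0$ exactly for $0<\alpha<\alpha_0$; see \cite[Section 2 and Lemma 3.1]{C}. We begin with monotone stepsizes.

\begin{prop}\label{prop-mono}
Let $H\succ0$ and $\|A_k\|\le L$. If $\alpha_t$ is monotone and $\alpha_0<a\le\alpha_t\le(1+\lambda_m)/L$ for all $t$, where $\alpha_0$ is the threshold of Theorem \ref{thm-choi}, then almost every trajectory is unbounded.
\end{prop}

\begin{proof}
The quantity
\begin{equation*}
\mathcal E_\alpha(\bx)=\alpha^{-1}\bx^TK_\alpha\bx=\bx^T\bA\bx+\alpha^{-1}\bx^T(I-\bW)\bx
\end{equation*}
is non-increasing in $\alpha$. At the threshold it is non-positive for some $\bz\ne0$. Since $H\succ0$, we have $(I-\bW)\bz\ne0$, and hence $\mathcal E_a(\bz)=-c<0$.

Fix $T$. Transposing $\Phi_T$ reverses its factors and preserves its norm, so we may assume that the first $T$ stepsizes are non-decreasing. As $K_\alpha\preceq2I$ for these stepsizes,
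\begin{equation*}
M(\alpha)K_\alpha M(\alpha)=K_\alpha-K_\alpha^2(2I-K_\alpha)\preceq K_\alpha .
\end{equation*}
By induction, $\bz_t=\Phi_t\bz$ satisfies $\mathcal E_{\alpha(t)}(\bz_t)\le-c$ for $t<T$. Thus
\begin{equation*}
\|\bz_{t+1}\|^2\ge\|\bz_t\|^2-2\bz_t^TK_{\alpha(t)}\bz_t\ge\|\bz_t\|^2+2ca,
\end{equation*}
and $\|\Phi_T\|^2\ge2caT/\|\bz\|^2$.
\end{proof}

The threshold plays no further role in this section, and Assumption \ref{ass-step} now holds. Complete $U$ to an orthogonal matrix $(U,U_\perp)$. In this basis,
\begin{equation*}
\bW=\begin{pmatrix}I&0\\0&V\end{pmatrix},\qquad
\bA=\begin{pmatrix}H&B^T\\B&C\end{pmatrix},
\end{equation*}
where $\|V\|=\beta$ and $\|H\|,\|B\|,\|C\|\le L$. Since $B=U_\perp^T(\bA-I_m\otimes H)U$, condition \eqref{eq-class} gives $\|B\|\le\sigma$.

\begin{lem}\label{lem-ric}
Let $X_t=U^T\Phi_tU$. There are matrices $Z_t$ with $Z_0=0$ such that $U_\perp^T\Phi_tU=Z_tX_t$ and
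\begin{equation}\label{eq-ric}
X_{t+1}=F_tX_t,\qquad Z_{t+1}F_t=(V-\alpha_tC)Z_t-\alpha_tB,
\end{equation}
where $F_t=I-\alpha_t(H+B^TZ_t)$. They satisfy $\|Z_t\|\le2\delta\|B\|/\gamma\le1/5$.
\end{lem}

\begin{proof}
Put $z=2\delta\|B\|/\gamma$ and suppose that $\|Z_t\|\le z$. Then $\|F_t-I\|\le\frac65\delta L\le0.12\gamma$, so $F_t$ is invertible. Block multiplication gives \eqref{eq-ric}, and
\begin{equation*}
\|Z_{t+1}\|\le\frac{(\beta+\gamma/10)z+\gamma z/2}{1-0.12\gamma}=\frac{1-0.4\gamma}{1-0.12\gamma}\,z\le z. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-vol}]
We use the Frobenius norm $|\cdot|$ and its inner product. For a sequence of matrices $Y=(Y_t)_{t<T}$, let $\|Y\|_*^2=\sum_{t<T}\alpha_t|Y_t|^2$. The matrices $J_t=(I-\alpha_tH)^{-1}$ commute, and $\frac{10}{11}I\preceq J_t\preceq\frac{10}9I$.

If $\|P\|\le1/2$, the power series of the logarithm and the bound $|\tr P^j|\le\|P\|^{j-2}|P|^2$ for $j\geq 2$ give $\log\det(I+P)\ge\tr P-|P|^2$. Applying this to $J_tF_t=I-\alpha_tJ_tB^TZ_t$, we find
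\begin{equation}\label{eq-logdet}
\log\frac{\det X_T}{\prod_{t<T}\det(I-\alpha_tH)}
\ge-\sum_{t<T}\alpha_t\langle BJ_t,Z_t\rangle-\frac{100}{81}\delta L^2\|Z\|_*^2 .
\end{equation}
We compare both terms on the right with
\begin{equation*}
Q=\sum_{s<t<T}\alpha_s\alpha_tq_{t-s-1},\qquad q_j=\tr(B^TV^jB).
\end{equation*}
As $V\succeq0$, we have $q_j\ge0$ and $|V^jB|^2\le\beta^jq_j$. Put $\Gamma=(\delta Q/\gamma)^{1/2}$, so that $L\Gamma^2\le Q/10$.

Using $J_t=I+\alpha_tHJ_t$, we rewrite \eqref{eq-ric} as
\begin{equation*}
Z_{t+1}=VZ_t-\alpha_tBJ_t+\alpha_tR_t,\qquad R_t=(VZ_tH-CZ_t+Z_{t+1}B^TZ_t)J_t .
\end{equation*}
Lemma \ref{lem-ric} gives $|R_t|\le\frac52L|Z_t|$. Solving the recursion, we obtain
\begin{equation}\label{eq-duh}
Z_t=Z_t^0+\sum_{s<t}\alpha_sV^{t-s-1}R_s,\qquad Z_t^0=-\sum_{s<t}\alpha_sV^{t-s-1}BJ_s .
\end{equation}
Define also $Y_s=\sum_{t:\,s<t<T}\alpha_tV^{t-s-1}BJ_t$. By the Cauchy--Schwarz inequality,
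\begin{equation*}
|Z_t^0|^2\le\frac{100}{81}\,\frac\delta\gamma\sum_{s<t}\alpha_sq_{t-s-1},\qquad
|Y_s|^2\le\frac{100}{81}\,\frac\delta\gamma\sum_{t:\,s<t<T}\alpha_tq_{t-s-1}.
\end{equation*}
Hence $\|Z^0\|_*,\|Y\|_*\le\frac{10}9\Gamma$. Next, \eqref{eq-duh} gives
\begin{equation*}
\sqrt{\alpha_t}\,|Z_t-Z_t^0|\le\delta\sum_{s<t}\beta^{t-s-1}\sqrt{\alpha_s}\,|R_s|,
\end{equation*}
and Young's convolution inequality yields $\|Z-Z^0\|_*\le\frac\delta\gamma\|R\|_*\le\frac14\|Z\|_*$. Therefore
\begin{equation*}
\|Z\|_*\le\tfrac32\Gamma,\qquad\|R\|_*\le\tfrac{15}4L\Gamma .
\end{equation*}
Since $B^TV^jB\succeq0$ and $J_sJ_t\succeq\frac45I$, substituting \eqref{eq-duh} gives
\begin{equation*}
\begin{split}
-\sum_{t<T}\alpha_t\langle BJ_t,Z_t\rangle
&=\sum_{s<t<T}\alpha_s\alpha_t\tr(B^TV^{t-s-1}BJ_sJ_t)-\sum_{s<T}\alpha_s\langle Y_s,R_s\rangle\\
&\ge\frac45Q-\frac{25}6L\Gamma^2\ge\Big(\frac45-\frac5{12}\Big)Q .
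\end{split}
\end{equation*}
The term subtracted in \eqref{eq-logdet} is at most $\frac{100}{81}\cdot\frac1{10}\cdot\frac94\cdot\frac Q{10}=\frac Q{36}$. So the right side of \eqref{eq-logdet} is at least $Q/3\ge0$, which proves \eqref{eq-vol}.

Finally, $\alpha\mapsto\log\det(I-\alpha H)$ is concave on $[0,\delta]$ and vanishes at $0$. It is thus at least $n\alpha\chi_\delta(H)$ there. The bound on $\chi$ follows from $\|\Phi_T\|\ge(\det X_T)^{1/n}$.
\end{proof}

A gap in the spectrum of $H$ is a second obstruction. Here $W\succeq0$ is not needed.

\begin{prop}\label{prop-gap}
Assume \eqref{eq-class} and put $\xi=2\delta\sigma^2/\gamma>0$. Let $h_1\le\dots\le h_n$ be the eigenvalues of $H$. Suppose that $h_i\le-2\xi$ for some $i$, and that either $i=n$ or $h_{i+1}-h_i\ge3\xi$. Then $\chi>0$.
\end{prop}

\begin{proof}
Lemma \ref{lem-ric} gives $\|B^TZ_t\|\le\xi$. Write $y=p+q$, with $p$ in the span of the first $i$ eigenvectors and $q$ orthogonal to it. Split $F_ty=p'+q'$ in the same way. If $\|q\|\le\|p\|$, then
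\begin{equation*}
\|p'\|\ge(1-\alpha_th_i-\sqrt2\alpha_t\xi)\|p\|,\qquad
\|q'\|\le(1-\alpha_th_{i+1}+\sqrt2\alpha_t\xi)\|p\|,
\end{equation*}
where the second estimate is replaced by $q'=0$ if $i=n$. Hence $\|q'\|\le\|p'\|$ and $\|p'\|\ge(1+\alpha_t\xi/2)\|p\|$. Starting from $q=0$, we get $\|X_T\|\ge\prod_{t<T}(1+\alpha_t\xi/2)$.
\end{proof}

\section{Products of three symmetric matrices}\label{sec-3}

The aim of this section is to make the spectral radius of a product of three matrix powers as small as volume permits. We do so by rotating eigenvectors. Only neighboring eigenvectors are mixed, so the size of the perturbation is governed by the spectral gaps and not by the dimension.

Let $P_k(s)$ be the rotation of $\R^n$ in the plane of $e_k,e_{k+1}$ which sends $e_k$ to $(\cos s)e_k+(\sin s)e_{k+1}$. For $\theta\in\R^{n-1}$ define
\begin{equation*}
O_{\rm o}(\theta)=\prod_{k\text{ odd}}P_k(\theta_k),\qquad
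O_{\rm e}(\theta)=\prod_{k\text{ even}}P_k(\theta_k),\qquad
O(\theta)=O_{\rm o}(\theta)O_{\rm e}(\theta).
\end{equation*}
The factors within each of the first two products commute. We write $[X]_k$ for the leading $k\times k$ block of $X$.

\begin{lem}\label{lem-rot}
The matrices $O(\theta)$ have the following properties.
\begin{enumerate}
\item If $\Lambda$ is diagonal and its consecutive diagonal entries differ by at most $g$, then $\|O(\theta)\Lambda O(\theta)^T-\Lambda\|\le2g$.
\item Let $\psi=\theta-\phi$, $\psi_n=0$ and $1\le k<n$. Then
\begin{equation*}
\det[O(\phi)^TO(\theta)]_k=
\begin{cases}
\cos\psi_k,&k\text{ odd},\\
\cos\phi_k\cos\theta_k+\sin\phi_k\sin\theta_k\cos\psi_{k-1}\cos\psi_{k+1},&k\text{ even}.
\end{cases}
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
Conjugating $\diag(a,b)$ by a rotation changes it by at most $|a-b|$ in norm. So conjugation by either $O_{\rm o}$ or $O_{\rm e}$ changes $\Lambda$ by at most $g$, and (1) follows.

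For (2), let matrices act on the exterior power $\wedge^k\R^n$. Put $\omega=e_1\wedge\dots\wedge e_k$ and $\omega'=e_1\wedge\dots\wedge e_{k-1}\wedge e_{k+1}$. The determinant equals $\langle O(\phi)\omega,O(\theta)\omega\rangle$. Every $P_l$ with $l\ne k$ fixes $\omega$, and $P_k(s)\omega=(\cos s)\omega+(\sin s)\omega'$. For odd $k$ this gives $O(\theta)\omega=P_k(\theta_k)\omega$, and the formula follows. For even $k$ the determinant is
\begin{equation*}
\langle P_k(\phi_k)\omega,\ O_{\rm o}(\psi)P_k(\theta_k)\omega\rangle .
\end{equation*}
It remains to note that the orthogonal map $O_{\rm o}(\psi)$ fixes $\omega$, and that $\langle\omega',O_{\rm o}(\psi)\omega'\rangle=\cos\psi_{k-1}\cos\psi_{k+1}$.
\end{proof}

From now on we use the three orthogonal matrices
\begin{equation}\label{eq-O}
O_1=I,\qquad O_2=O(\tfrac\pi3,\dots,\tfrac\pi3),\qquad O_3=O(\theta),\qquad
\theta\in\Theta:=[\tfrac\pi3,\tfrac{7\pi}{12}]^{n-1}.
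\end{equation}
Lemma \ref{lem-rot} gives, for $1\le k<n$,
\begin{equation}\label{eq-minors}
\det[O_1^TO_2]_k=\tfrac12,\qquad\det[O_1^TO_3]_k=\cos\theta_k,\qquad\det[O_2^TO_3]_k>\tfrac15 .
\end{equation}
Indeed, the last determinant is at least $\cos\frac\pi4$ for odd $k$, and at least $\frac12\cos\frac{7\pi}{12}+\frac38>0.24$ for even $k$.

\begin{lem}\label{lem-three}
Let $\nu\ge n\ge2$. For $j=1,2,3$, let $\Lambda_j$ be a fixed $n\times n$ diagonal matrix with positive, strictly decreasing diagonal entries. Let $S_j$ be a symmetric $\nu\times\nu$ matrix depending continuously on $\theta\in\Theta$. Suppose that there are constants $c_{ij}>0$ and, for each $\theta$, matrices $U_j\in\R^{\nu\times n}$ with orthonormal columns such that
\begin{enumerate}
\item $S_jU_j=U_jO_j\Lambda_jO_j^T$;
\item the norm of $S_j$ on the orthogonal complement of the range of $U_j$ is at most the last diagonal entry of $\Lambda_j$;
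\item $\|U_i^TU_j-c_{ij}I\|\le c_{ij}/10$ for $i<j$.
\end{enumerate}
Fix an integer $r\ge1$. For every sufficiently large $N$ there is $\theta\in\Theta$ such that
\begin{equation*}
\rho(S_3^NS_2^NS_1^{rN})\le2\nu\,\big(\det(\Lambda_3\Lambda_2\Lambda_1^r)\big)^{N/n}.
\end{equation*}
\end{lem}

\begin{proof}
Let $\Psi=S_3^NS_2^NS_1^{rN}$ and $a_k(\theta)=\tr\wedge^k\Psi$. Up to sign, these are the coefficients of the characteristic polynomial of $\Psi$. We first find $\theta$ at which $a_1,\dots,a_{n-1}$ all vanish.

Fix $k<n$, and let $\omega_j$ be the wedge product of the first $k$ columns of $U_jO_j$. It is a unit eigenvector of the symmetric operator $\wedge^kS_j$, with eigenvalue $\det[\Lambda_j]_k$. By (1) and (2), the moduli of the other eigenvalues are smaller by at least the factor $(\Lambda_j)_{k+1,k+1}/(\Lambda_j)_{kk}<1$. Hence, uniformly in $\theta$ as $N\to\infty$,
\begin{equation}\label{eq-asym}
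\frac{a_k(\theta)}{(\det[\Lambda_3\Lambda_2\Lambda_1^r]_k)^N}
=\langle\omega_1,\omega_2\rangle\langle\omega_2,\omega_3\rangle\langle\omega_1,\omega_3\rangle+o(1).
\end{equation}
Here $\langle\omega_i,\omega_j\rangle=\det[O_i^TU_i^TU_jO_j]_k$.

Consider the two faces $\theta_k=\pi/3$ and $\theta_k=7\pi/12$ of $\Theta$. There all three determinants in \eqref{eq-minors} have modulus greater than $1/5$. The singular values of $[O_i^TO_j]_k$ are at most $1$, so each of them exceeds $1/5$. By (3), this block is within $1/10$ of $c_{ij}^{-1}[O_i^TU_i^TU_jO_j]_k$. It follows that $\langle\omega_i,\omega_j\rangle$ has the sign of $\det[O_i^TO_j]_k$ and modulus at least $(c_{ij}/10)^k$.

Thus, for large $N$, \eqref{eq-asym} shows that $a_k>0$ on the face $\theta_k=\pi/3$ and $a_k<0$ on the opposite face, for every $k<n$. The Poincar\'e--Miranda theorem \cite{Ku} states that $n-1$ continuous functions on an $(n-1)$-dimensional box with this sign property have a common zero. Fix such a zero $\theta$.

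Put $q=(\det(\Lambda_3\Lambda_2\Lambda_1^r))^{N/n}$. For $k\ge n$, conditions (1) and (2) give $\|\wedge^kS_j\|\le(\det\Lambda_j)^{k/n}$, and so $|a_k|\le\binom\nu kq^k$. Therefore $|a_k|\le(\nu q)^k$ for all $1\le k\le\nu$. If $|z|>2\nu q$, then $\sum_{k\geq 1}|a_k||z|^{-k}<1$, and $z$ is not an eigenvalue of $\Psi$.
\end{proof}

\section{Construction of the costs and the stepsizes}\label{sec-4}

We now realize the matrices $S_j$ of Lemma \ref{lem-three} within \eqref{dgd}. In the first construction they describe the action of three short blocks of steps on the average state.

\begin{proof}[Proof of Theorem \ref{thm-main}]
After an orthogonal change of variables, $H$ is diagonal with increasing entries. Let $\Lambda_1=I-\delta H$ and $s=\sigma^2/(4m)$. Choose orthogonal eigenvectors $u,u'$ of $W$ for $\lambda_2,\lambda_m$, with $\|u\|^2=\|u'\|^2=m$. Both are orthogonal to $\one$. We take
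\begin{equation*}
A_k=H+u_kX+u_k'Y,
\end{equation*}
with symmetric $X,Y$ to be chosen. These matrices have mean $H$, and
\begin{equation*}
M(\delta)U=U\Lambda_1-\delta m^{-1/2}(u\otimes X+u'\otimes Y).
\end{equation*}
Allow zero stepsizes for the moment. The blocks of stepsizes $(\delta)$, $(\delta,\delta)$ and $(\delta,0,\delta)$ give, respectively,
\begin{equation}\label{eq-blocks}
\begin{split}
S_1&:=U^TM(\delta)U=\Lambda_1,\\
S_2&:=U^TM(\delta)^2U=\Lambda_1^2+\delta^2(X^2+Y^2),\\
S_3&:=U^TM(\delta)\bW M(\delta)U=\Lambda_1^2+\delta^2(\lambda_2X^2+\lambda_mY^2).
\end{split}
\end{equation}

For $\theta\in\Theta$ let $\Delta_j=O_j\Lambda_1^2O_j^T-\Lambda_1^2$, and put
\begin{equation*}
E=\frac{\Delta_3-\lambda_m\Delta_2}{\delta^2(\lambda_2-\lambda_m)},\qquad
E'=\frac{\lambda_2\Delta_2-\Delta_3}{\delta^2(\lambda_2-\lambda_m)} .
\end{equation*}
Consecutive diagonal entries of $\Lambda_1^2$ differ by at most $2.2\kappa\delta^2\sigma^2$. By Lemma \ref{lem-rot},
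\begin{equation*}
\|E\|,\|E'\|\le\frac{8.8\kappa\sigma^2}{\lambda_2-\lambda_m}<s .
\end{equation*}
So we may set $X=(sI+E)^{1/2}$ and $Y=(sI+E')^{1/2}$. Since $u_k^2+u_k'^2\le m$, we have $\|A_k-H\|\le\sqrt{2m}\sqrt{2s}=\sigma$. With this choice, \eqref{eq-blocks} becomes $S_j=O_j\Lambda_jO_j^T$, where
\begin{equation*}
\Lambda_2=\Lambda_1^2+2\delta^2sI,\qquad\Lambda_3=\Lambda_1^2+(\lambda_2+\lambda_m)\delta^2sI .
\end{equation*}
The diagonal entries of each $\Lambda_j$ are strictly decreasing. They are positive because $\Lambda_1\succeq0.9I$ and $2\delta^2s\le0.01$.

As $c>\chi_\delta(H)$, we can fix $r$ so large that
\begin{equation*}
\frac1n\log\det(\Lambda_3\Lambda_2\Lambda_1^r)<c(r+4)\delta .
\end{equation*}
Lemma \ref{lem-three}, with $\nu=n$, $U_j=I$ and $c_{ij}=1$, gives $N$ and $\theta$ such that
\begin{equation}\label{eq-strict}
\rho(S_3^NS_2^NS_1^{rN})<e^{c(r+4)N\delta}.
\end{equation}
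This fixes the matrices $A_k$.

Form one period from $rN$ blocks of the first kind, $N$ of the second and $N$ of the third, and insert $\ell$ zero stepsizes after every block. The stepsizes in a period sum to $(r+4)N\delta$. As $\ell\to\infty$ we have $\bW^\ell\to UU^T$. Hence the product over one period converges to a matrix with the same nonzero eigenvalues as $S_3^NS_2^NS_1^{rN}$. By \eqref{eq-strict} and the continuity of the spectral radius, for some finite $\ell$ the period $p$ satisfies
\begin{equation*}
\rho(\Phi_p)<\exp\Big(c\sum_{t<p}\alpha(t)\Big).
\end{equation*}
This strict inequality persists when every zero stepsize is replaced by a sufficiently small $a>0$. Then $\chi<c$. The remaining assertions follow from Theorem \ref{thm-vol}.
\end{proof}

The second construction uses the fact that a constant stepsize weights the agents by the squared entries of a leading eigenvector. We need three stepsizes to give three independent weight vectors. In the next lemma, products and squares of vectors are taken entrywise.

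\begin{lem}\label{lem-perron}
Let $m\ge3$ and $\sigma>0$, and let $\alpha_1,\alpha_2,\alpha_3>0$ be distinct. There is $d\in(0,\sigma/2]^m$ for which $v_1^2,v_2^2,v_3^2$ are linearly independent, where $v_j$ is the positive unit eigenvector of $W-\alpha_j\diag(d)$ for its largest eigenvalue.
\end{lem}

\begin{proof}
The largest eigenvalue is simple and has a positive eigenvector by the Perron--Frobenius theorem. Let $\mathcal L=I-W$. Consider the odd function $\varphi(u)=\langle u^2,\mathcal Lu\rangle$ on the ellipsoid $\{u\perp\one: u^T\mathcal Lu=1\}$, which is connected since $m\ge3$. We have
\begin{equation*}
\varphi(e_1-\one/m)=(1-2/m)(1-w_{11})>0,
\end{equation*}
so by homogeneity $\varphi$ is not constant on the ellipsoid. At a point $u$ which is not critical,
\begin{equation}\label{eq-noncrit}
\nabla\varphi(u)=\mathcal L(u^2)+2u(\mathcal Lu)\notin\operatorname{span}\{\one,\mathcal Lu\}.
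\end{equation}

Let $d^0=-\mathcal Lu$. Let $v(\epsilon)$ be the eigenvector of $\mathcal L+\epsilon\diag(d^0)$ for its smallest eigenvalue, normalized by $\langle v(\epsilon),\one\rangle=m$. Comparing powers of $\epsilon$ in the eigenvalue equation gives
\begin{equation*}
v(\epsilon)=\one+\epsilon u+\epsilon^2z+O(\epsilon^3),\qquad \mathcal Lz-u(\mathcal Lu)\in\operatorname{span}\{\one\}.
\end{equation*}
Thus $v(\epsilon)^2=\one+2\epsilon u+\epsilon^2(u^2+2z)+O(\epsilon^3)$. Applying $\mathcal L$ and using \eqref{eq-noncrit}, we see that $\one$, $u$ and $u^2+2z$ are independent. Therefore
\begin{equation*}
\bigwedge_{j=1}^3v(\epsilon\alpha_j)^2=\epsilon^3\prod_{i<j}(\alpha_j-\alpha_i)\ \one\wedge2u\wedge(u^2+2z)+O(\epsilon^4)
\end{equation*}
is nonzero for small $\epsilon>0$. Take $d=\epsilon d^0+(\sigma/4)\one$ with $\epsilon$ small. The added constant does not change the eigenvectors.
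\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-three}]
We may assume that $H_0$ is diagonal with increasing entries. Take $d$ and $v_j$ from Lemma \ref{lem-perron}, and let $\zeta_j$ be the eigenvalue belonging to $v_j$. Then $1-\alpha_j\sigma/2\le\zeta_j<1$. We look for local Hessians
\begin{equation*}
A_k=H_0+d_kI+E_k,\qquad E_k=E_k^T,\qquad\|E\|:=\max_k\|E_k\|<\sigma/2 .
\end{equation*}
Write $M_j(E)=\bW-\alpha_j\bA$, $V_j=v_j\otimes I_n$ and $\Lambda_j=\zeta_jI-\alpha_jH_0$. Then
\begin{equation}\label{eq-base}
\|M_j(E)-\bW\|\le\gamma/10,\qquad M_j(0)V_j=V_j\Lambda_j,\qquad\|\Lambda_j-I\|\le\gamma/10 .
\end{equation}
Below, $C$ and $\epsilon_0$ denote positive constants depending only on $W$, $\sigma$ and the $\alpha_j$. In particular, they do not depend on $n$ or $H_0$.

We first reduce $M_j(E)$ to its $n$ leading eigenvalues by the standard method of analytic perturbation theory \cite[Chapter II]{Ka}. For this step we allow complex symmetric $E_k$. By \eqref{eq-base}, the resolvent of $M_j(E)$ has norm at most $5/(2\gamma)$ on the circle $|z-1|=\gamma/2$. So the Riesz projection $\Pi_j(E)$ for this circle is holomorphic in $E$ and has rank $n$. Moreover $\Pi_j(0)=V_jV_j^T$, and the resolvent identity gives $\|\Pi_j(E)-\Pi_j(0)\|\le C\|E\|$. Hence
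\begin{equation*}
U_j(E)=\Pi_j(E)V_j\big(V_j^T\Pi_j(E)V_j\big)^{-1/2},\qquad
\mathcal M_j(E)=U_j(E)^TM_j(E)U_j(E)
\end{equation*}
are holomorphic and bounded by $C$ for $\|E\|<\epsilon_0$. For real $E$, the columns of $U_j(E)$ are orthonormal, and
\begin{equation}\label{eq-red}
M_j(E)U_j(E)=U_j(E)\mathcal M_j(E),\qquad\|U_j(E)-V_j\|\le C\|E\| .
\end{equation}

Let a prime denote a directional derivative at $E=0$. Differentiating $\Pi_j^2=\Pi_j$ gives $V_j^T\Pi_j'V_j=0$, and so $V_j^TU_j'=0$. Together with $M_j(0)V_j=V_j\Lambda_j$, this yields $\mathcal M_j'=V_j^TM_j'V_j$. By the Cauchy estimates, for $\|E\|\le\epsilon_0/2$,
\begin{equation}\label{eq-taylor}
\mathcal M_j(E)=\Lambda_j-\alpha_j\sum_{k=1}^m(v_j)_k^2E_k+\mathcal R_j(E),
\end{equation}
where $\mathcal R_j(0)=0$ and $\|D\mathcal R_j(E)\|\le C\|E\|$.

Next we prescribe the three reduced matrices. By Lemma \ref{lem-perron}, the $3\times m$ matrix with entries $-\alpha_j(v_j)_k^2$ has a right inverse. Applied to triples of matrices, it defines a right inverse $\mathcal T$ of the linear part of \eqref{eq-taylor}, with norm at most $C$. For $\theta\in\Theta$ put $\Delta_j=O_j\Lambda_jO_j^T-\Lambda_j$. Lemma \ref{lem-rot} gives $\|\Delta_j\|\le2\alpha_jg$. If $g$ is small, independently of $n$ and $H_0$, the map
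\begin{equation*}
E\mapsto\mathcal T\big(\Delta-\mathcal R(E)\big)
\end{equation*}
is a $\frac12$-contraction of the real ball of radius $4g\|\mathcal T\|\max_j\alpha_j$ into itself. Its fixed point $E(\theta)$ is continuous in $\theta$, and
\begin{equation*}
\|E(\theta)\|\le Cg,\qquad\mathcal M_j(E(\theta))=O_j\Lambda_jO_j^T .
\end{equation*}

We apply Lemma \ref{lem-three} with $\nu=mn$, $r=1$, $S_j=M_j(E(\theta))$ and $c_{ij}=\langle v_i,v_j\rangle>0$. Conditions (1) and (3) follow from \eqref{eq-red}, after decreasing $g$ once more. Condition (2) holds because the remaining eigenvalues of $S_j$ have modulus at most $\beta+\gamma/10<1-\gamma/10$. Since $\zeta_j<1$, for every large $N$ we obtain $\theta$ with
\begin{equation*}
\rho(\Phi_{3N})\le2mn\prod_{j=1}^3(\det\Lambda_j)^{N/n}<\prod_{j=1}^3\det(I-\alpha_jH_0)^{N/n}.
\end{equation*}
This is the first inequality of the theorem. The second follows from $\log(1-x)\le-x$.
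\end{proof}

\section{Consequences for boundedness}\label{sec-5}

\begin{proof}[Proof of Corollary \ref{cor-alpha}]
Apply Theorem \ref{thm-main} with $\sigma=L/4$, $c=0$ and $H=\diag(0,h)$, where $h=\min\{L/4,\kappa\delta\sigma^2\}$. We obtain matrices with $\|A_k\|\le L/2$ and a periodic stepsize with values $a<\delta$ such that $\rho(\Phi_p)<1$.

Let $\bz=\one\otimes e_1$. Then $\bA\bz\ne0$, since otherwise $\Phi_p\bz=\bz$. Thus $\bz^TK_{a/R}\bz=0$ while $K_{a/R}\bz\ne0$, so $K_{a/R}$ has a negative eigenvalue. Now add $\mu I$ to every $A_k$. For small $\mu>0$, the negative eigenvalue and the inequalities $\rho(\Phi_p)<1$ and $\|A_k\|\le L$ all persist. The aggregate cost is then $\mu$-strongly convex, and $0<\alpha_0\le a/R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-depth}]
Let $h=\frac12\min\{L,\kappa(n-1)\delta\sigma^2\}$, and let $H$ have $n$ equally spaced eigenvalues from $-h$ to $h$. It is $\kappa\delta\sigma^2$-spaced, and $\det(I-\delta H)<1$ because $\tr H=0$ and $H\ne0$. Theorem \ref{thm-main} with $c=0$ gives $\tau\ge h$.

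The bound $\tau\le L$ is clear. Let $\xi=2\delta\sigma^2/\gamma$ and suppose that $h_1\le-3n\xi$. Let $i$ be the first index with $h_{i+1}-h_i\ge3\xi$, or $i=n$ if there is none. Then $h_i\le h_1+3(n-1)\xi\le-3\xi$, and Proposition \ref{prop-gap} gives $\chi>0$. Hence $\tau\le3n\xi$.
\end{proof}

\begin{rem}
The order $\delta\sigma^2$ of the spacing in Theorem \ref{thm-main} cannot be improved. The matrix $H=\diag(-2\xi,2\xi)$ is $8\delta\sigma^2/\gamma$-spaced and has $\det(I-\delta H)<1$. By Proposition \ref{prop-gap}, it gives $\chi>0$ for all admissible costs and stepsizes.
\end{rem}

\begin{rem}
Theorem \ref{thm-vol} fails for every $W$ with $\lambda_m<0$. Take $n=1$ and $A_k=h+\epsilon u_k'$, with $u'$ as in Section \ref{sec-4} and a small $\epsilon>0$. By \eqref{eq-blocks}, $S_3=(1-\delta h)^2+\lambda_m\delta^2\epsilon^2$. This lies in $(0,1)$ for $h<0$ close to zero. Repeating the third block, padded as in the proof of Theorem \ref{thm-main}, gives $\chi<0<\chi_\delta(h)$.
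\end{rem}

\begin{rem}
The constructions have a local version for $C^2$ costs with a common critical point $x_*$ and $\nabla^2f_k(x_*)=A_k$. The map over one period has Jacobian $\Phi_p$ at $\one\otimes x_*$. If $\chi<0$, this point attracts a whole neighborhood, even when $x_*$ is a strict saddle of $f$.
\end{rem}

\begin{rem}
Theorems \ref{thm-main} and \ref{thm-three} choose the local Hessians, so they are not a tuning rule for a given problem. For the constructed stepsize, the strict bounds on $\chi$ hold on an open set of local Hessians. We have not estimated the size of this set, the period, or the transient growth. We also have not proved \eqref{eq-formula} when $\kappa=0$ or when $H$ has a repeated eigenvalue.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AG} M. Abdelgalil and T. T. Georgiou, The factorization of matrices into products of positive definite factors, arXiv:2507.12560.

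\bibitem{B} C. S. Ballantine, Products of positive definite matrices III, J. Algebra 10 (1968).

\bibitem{BM} J. Bochi and I. D. Morris, Continuity properties of the lower spectral radius, Proc. London Math. Soc. 110 (2015).

\bibitem{C} W. Choi, A tight bound on the stepsize of the decentralized gradient descent, arXiv:2303.05755.

\bibitem{CK} W. Choi and J. Kim, On the convergence of decentralized gradient descent with diminishing stepsize, revisited, arXiv:2203.09079.

\bibitem{CDI} H. Crauel, T. Damm and A. Ilchmann, Stabilization of linear systems by rotation, J. Differential Equations 234 (2007).

\bibitem{DSK} A. Daneshmand, G. Scutari and V. Kungurtsev, Second-order guarantees of distributed gradient algorithms, arXiv:1809.08694.

\bibitem{HJ} C. J. Hillar and C. R. Johnson, Eigenvalues of words in two positive definite letters, arXiv:math/0511411.

\bibitem{Ka} T. Kato, Perturbation Theory for Linear Operators, Springer, 1966.

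\bibitem{Ku} W. Kulpa, The Poincar\'e--Miranda theorem, Amer. Math. Monthly 104 (1997).

\bibitem{LM} E. G. Larsson and N. Michelusi, Unified analysis of decentralized gradient descent: a contraction mapping framework, arXiv:2503.14353.

\bibitem{M} S. M. Meerkov, Principle of vibrational control: theory and applications, IEEE Trans. Automat. Control 25 (1980).

\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009).

\bibitem{SMPK} B. Swenson, R. Murray, H. V. Poor and S. Kar, Distributed stochastic gradient descent: nonconvexity, nonsmoothness, and convergence to local minima, arXiv:2003.02818.

\bibitem{YLY} K. Yuan, Q. Ling and W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016).

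\end{thebibliography}

\end{document}
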